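\documentclass[oneside,a4paper,12pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{\bfseries A criterion for the robustness of the non-linear filter with a uniformly elliptic signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

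\begin{document}
\maketitle

\begin{abstract}
We study which sensors make the solution of the filtering problem depend continuously on the observation path, in the sense of Clark and Davis. The signal is a uniformly elliptic diffusion with Lipschitz coefficients, independent of the observation noise, and its initial density has two-sided Gaussian bounds. The sensor $h$ is any locally bounded Borel function. We prove that the unnormalised filter has a version that is continuous in the supremum norm if and only if $h$ lies in $H^1_{\rm loc}$ and satisfies the Hardy-type inequality
\[
\int|\nabla h|^2u^2\le A\int\bigl(|\nabla u|^2+(1+|x|^2+|h|^2)u^2\bigr),\qquad u\in C_c^\infty .
\]
The same condition characterises continuity of the normalised filter if $h$ is $C^2$ on some non-empty open set, and this proviso cannot be dropped. Thus robustness fails for the polynomial sensor $x_1x_2^2$ and for bearings in the plane, but holds for bearings in three dimensions. For bounded sensors we give the corresponding criterion for every H\"older norm of exponent below $1/2$. For such sensors the inequality also decides whether the first order pathwise approximations of the unnormalised filter converge on every continuous path.
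\end{abstract}

\section{Introduction}

The solution of the filtering problem is a conditional law, so it is defined only for almost every observation path. Recorded data always lie in a null set. Clark~\cite{clark} pointed out in 1978 that the filter should therefore be a continuous function of the path, and he obtained such a function by integrating the log-likelihood by parts. Davis~\cite{davis,davis-spath} developed this into a pathwise theory of filtering, which also covers correlated noise when the observation is scalar. Continuity in the observation path has since been called \emph{robustness}.

Many sufficient conditions for robustness are known. Clark and Crisan~\cite{clark-crisan} gave a complete proof of Clark's formula when the sensor composed with the signal is a semimartingale with suitable exponential moments; see also~\cite[Chapter~5]{bain}. Classes of smooth unbounded sensors, among them the cubic sensor, were treated in~\cite{baras,fleming,hms}. Crisan, Diehl, Friz and Oberhauser~\cite{cdfo} showed that robustness can fail when the noises are correlated and the observation is multidimensional. They restored it, for smooth bounded sensors, by passing to rough paths. Recent work in that direction includes~\cite{allan,bugini,cass}. To our knowledge, no condition on the sensor has been shown to be both necessary and sufficient, even in the uncorrelated model considered by Clark.

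We were led to this question by the article of Crisan, Lobbe and Ortiz-Latorre~\cite{clo}. It formulates the filtering problem for Borel sensors and shows that the time discretisations of~\cite{co} are continuous functions of the observation path. It then considers the limit of these functions as the mesh tends to zero. The first order discretisation is defined and continuous for every bounded Borel sensor. One may therefore ask for which sensors the limit exists on all of path space, and for which sensors there is a continuous filter to approximate.

We answer these questions for uniformly elliptic signals with Lipschitz coefficients and an initial density with two-sided Gaussian bounds. Theorem~\ref{thm:main} is a dichotomy. If the sensor satisfies the inequality in the abstract, the filter is locally Lipschitz in total variation. If it does not, the likelihood is unbounded near every path, and arbitrarily small perturbations of the data drive the conditional law out of any compact subset of the open set where the sensor is $C^2$. The condition does not involve the coefficients of the signal, the initial law or the time horizon. For bounded sensors it says that $h$ is a Sobolev multiplier, in the sense of~\cite{mazya}, from a weighted energy space into $H^1$. Replacing $H^1$ by $H^{1-2\gamma}$ then gives the criterion for the $\gamma$-H\"older norm.

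The paper is organised as follows. Section~\ref{sec:prelim} introduces the model and the conditions on the sensor, Section~\ref{sec:results} states the results, and Section~\ref{sec:proof} contains the proofs. Lemmas~\ref{lem:link} and~\ref{lem:convex} reduce continuity to local boundedness of the likelihood on Lipschitz paths. Lemmas~\ref{lem:LP} and~\ref{lem:upper} prove this boundedness by an energy estimate. In the H\"older case, Clark's integration by parts is carried out separately at each spatial frequency. The main step of the converse is Lemma~\ref{lem:lower}. There we average the likelihood over perturbations with random signs and compare the signal with a reversible diffusion whose invariant density is the square of a test function. Finally, Lemma~\ref{lem:regular} transfers the conclusion from the likelihood to the normalised filter.

The results show that robustness fails in simple models with independent noises, for example with a threshold sensor. There is also a bounded analytic scalar sensor for which rough path topologies do not restore it. This matters for the learning methods envisaged in~\cite{clo}: in such models no continuous function of the data approximates the filter to arbitrary uniform accuracy, even on a small ball of paths. Degenerate signals and correlated noises are not treated here.

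\section{Preliminaries}\label{sec:prelim}

\subsection{The filtering problem}

Fix $t>0$. The signal $X$ in $\R^d$ and the observation $Y$ in $\R^{d_Y}$ are given by
\[
X_s=X_0+\int_0^sf(X_r)\,dr+\int_0^s\sigma(X_r)\,dV_r,\qquad
Y_s=\int_0^sh(X_r)\,dr+W_s ,
\]
where $V$ and $W$ are standard Brownian motions and $X_0,V,W$ are independent. The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $f$ and $\sigma$ are globally Lipschitz, and $a=\sigma\sigma^\top$ satisfies $\alpha I\le a\le\alpha^{-1}I$ for some $\alpha>0$.
\item The law $\pi_0$ of $X_0$ has a density with $c_0^{-1}e^{-c_0|x|^2}\le p_0(x)\le c_0e^{-|x|^2/c_0}$ for some $c_0\ge1$.
\item The sensor $h\colon\R^d\to\R^{d_Y}$ is Borel and locally bounded.
\end{enumerate}
Write $\jx=(1+|x|^2)^{1/2}$. The generator of $X$ is
\[
L\varphi=\tfrac12\dv(a\nabla\varphi)+b\cdot\nabla\varphi,\qquad b=f-\tfrac12\dv a,\qquad |b|\le C\jx .
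\]
Let $\mathcal Y_t$ be the completed $\sigma$-algebra generated by $Y$ on $[0,t]$, and put
\[
Z_t=\exp\Bigl(\int_0^th(X_s)\cdot dY_s-\frac12\int_0^t|h(X_s)|^2ds\Bigr).
\]
By the Cameron--Martin theorem, applied conditionally on $X$, the measure $\tilde P=Z_t^{-1}P$ is a probability. Under $\tilde P$ the signal keeps its law and $Y$ is a Brownian motion independent of it. For bounded Borel $\varphi$, the filter $\pi_t$ and the unnormalised filter $\rho_t$ are related by the Kallianpur--Striebel formula
\[
\pi_t(\varphi)=\E[\varphi(X_t)\mid\mathcal Y_t]=\frac{\rho_t(\varphi)}{\rho_t(\one)},\qquad
\rho_t(\varphi)=\tilde\E[\varphi(X_t)Z_t\mid\mathcal Y_t].
\]

\subsection{Pathwise filtering functionals}

Let $\cL$ be the space of Lipschitz paths $y\colon[0,t]\to\R^{d_Y}$ with $y_0=0$. For $\gamma\in[0,1/2)$ let $\cC_\gamma$ be its completion in the norm
\[
\|y\|_\gamma=\sup_{r\ne s}\frac{|y_s-y_r|}{|s-r|^\gamma},
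\]
with open balls $B(y,r)$. The space $\cC_0$ consists of all continuous paths starting at zero, and its norm is equivalent to the supremum norm. Each $\cC_\gamma$ is a separable Banach space on which the Wiener measure $\W$ has full support. The dyadic piecewise linear interpolations $Y^n$ of $Y$ converge to $Y$ in $\cC_\gamma$ almost surely.

We regard $\rho_t(\varphi)$ and $\pi_t(\varphi)$ as functions on $\cC_\gamma$, defined $\W$-almost everywhere. A \emph{version} is a Borel representative. We call the filter \emph{robust on $\cC_\gamma$} if $\pi_t(\varphi)$ has a continuous version on $\cC_\gamma$ for every $\varphi\in C_c^\infty(\R^d)$. Clark's notion corresponds to $\gamma=0$.

For $y\in\cL$ and $s\le t$ define
\begin{gather*}
\cZ_s(y)=\exp\Bigl(\int_0^sh(X_r)\cdot\dot y_r\,dr-\frac12\int_0^s|h(X_r)|^2dr\Bigr),\\
G_s^y(\varphi)=\E[\varphi(X_s)\cZ_s(y)],\qquad F^y=G_t^y/G_t^y(\one).
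\end{gather*}
These are finite measures, since $\cZ_s(y)\le\exp(\frac12\|\dot y\|_{L^2}^2)$.

If $h$ is bounded and $\tau=\{0=t_0<\dots<t_n=t\}$ is a partition, we also set, for $y\in\cC_0$,
\begin{gather*}
\Xi^\tau(y)=\sum_{j=0}^{n-1}\Bigl\{h(X_{t_j})\cdot(y_{t_{j+1}}-y_{t_j})-\tfrac12|h(X_{t_j})|^2(t_{j+1}-t_j)\Bigr\},\\
G^{\tau,y}(\varphi)=\E\bigl[\varphi(X_t)e^{\Xi^\tau(y)}\bigr],\qquad F^{\tau,y}=G^{\tau,y}/G^{\tau,y}(\one).
\end{gather*}
This is the first order approximation of~\cite{clo}, the pathwise form of Picard's scheme~\cite{picard}. It is continuous on $\cC_0$. The higher orders involve derivatives of $h$ and are not defined for general Borel sensors.

\subsection{Conditions on the sensor}

We use the energy norm
\[
\|u\|_*^2=\int_{\R^d}\bigl(|\nabla u|^2+(1+|x|^2+|h|^2)u^2\bigr)dx .
\]
Call $\gamma$ \emph{admissible} if $\gamma=0$, or if $0<\gamma<1/2$ and $h$ is bounded. For admissible $\gamma$, condition $(H_\gamma)$ requires a constant $A$ such that, for all $u\in C_c^\infty(\R^d)$,
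\begin{align*}
&h\in H^1_{\rm loc}\quad\text{and}\quad\int|\nabla h|^2u^2\,dx\le A\|u\|_*^2&&\text{if }\gamma=0,\\
&\|hu\|_{H^{1-2\gamma}}^2\le A\|u\|_*^2&&\text{if }\gamma>0.
\end{align*}
For $0<\beta<1$, the square of the $H^\beta$ norm is equivalent to
\begin{equation}\label{eq:sobolev}
\|u\|_{L^2}^2+\int_{|v|\le1}\|u(\cdot+v)-u\|_{L^2}^2\,\frac{dv}{|v|^{d+2\beta}} .
\end{equation}
Finally, the \emph{regular set} $\cR$ is the largest open subset of $\R^d$ on which $h$ is $C^2$. It may be empty.

\section{Robustness of the filter}\label{sec:results}

Below, a map is locally Lipschitz if every point has a neighbourhood on which it is Lipschitz. The Lipschitz property on bounded sets is discussed in Remark~\ref{rem:bounded}.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)} and let $\gamma$ be admissible.
\begin{enumerate}[label=\roman*)]
\item If $(H_\gamma)$ holds, then $y\mapsto G_t^y$ and $y\mapsto F^y$ extend to maps on $\cC_\gamma$ that are locally Lipschitz in total variation. The extensions are versions of $\rho_t$ and $\pi_t$.
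\item If $(H_\gamma)$ fails, then for every non-empty open $O\subset\cC_\gamma$ and every compact $K\subset\cR$,
\[
\esssup_O\rho_t(\one)=\infty\qquad\text{and}\qquad\essinf_O\pi_t(K)=0 .
\]
If $\varphi\in C_c(\cR)$ is non-negative and not identically zero, then every version of $\pi_t(\varphi)$ is discontinuous at almost every path.
\end{enumerate}
\end{theorem}

The characterisation follows at once.

\begin{corollary}\label{cor:iff}
Assume {\rm(A1)--(A3)} and let $\gamma$ be admissible. The following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $(H_\gamma)$ holds;
\item $\rho_t(\one)$ has a version that is continuous at some point of $\cC_\gamma$;
\item $\rho_t$ and $\pi_t$ have versions on $\cC_\gamma$ that are locally Lipschitz in total variation.
\end{enumerate}
If $\cR\neq\emptyset$, they are also equivalent to robustness of the filter on $\cC_\gamma$.
\end{corollary}

For concrete sensors the condition is easy to check.

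\begin{corollary}\label{cor:examples}
Assume {\rm(A1)} and {\rm(A2)}, and let $\gamma\in[0,1/2)$.
\begin{enumerate}[label=\roman*)]
\item For a polynomial sensor, the filter is robust on $\cC_0$ if and only if $|\nabla h|\le C(1+|x|+|h|)$ for some $C$. This always holds if $d=1$. It holds for $x_1x_2$ and fails for $x_1x_2^2$.
\item For the bearing sensor $h(x)=x/|x|$ with $d\ge2$, the filter is robust on $\cC_\gamma$ if and only if $d\ge3$ or $\gamma>0$.
\item For the threshold sensor $h=\one_{\{x_1>0\}}$, the filter is robust on $\cC_\gamma$ if and only if $\gamma>1/4$.
\item For $h(x)=\sin(e^{x_1})$, the filter is not robust on any $\cC_\gamma$.
\end{enumerate}
\end{corollary}

For a scalar observation the geometric $\gamma$-H\"older rough path topology is that of $\cC_\gamma$. So the filter in iv) is not continuous in these topologies either.

Next we turn to the limit of the pathwise approximations.

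\begin{theorem}\label{thm:disc}
Assume {\rm(A1)} and {\rm(A2)}, let $h$ be bounded and Borel, and let $\tau_n$ be partitions whose mesh tends to zero.
\begin{enumerate}[label=\roman*)]
\item If $(H_0)$ holds, then $G^{\tau,y}$ and $F^{\tau,y}$ are locally Lipschitz on $\cC_0$ in total variation, uniformly in $\tau$. Moreover, $G^{\tau_n,y}\to G_t^y$ and $F^{\tau_n,y}\to F^y$ in total variation, uniformly on compact subsets of $\cC_0$.
\item If $(H_0)$ fails, then for all $y$ in a dense $G_\delta$ subset of $\cC_0$ and all compact $K\subset\cR$,
\[
\limsup_{n\to\infty}G^{\tau_n,y}(\one)=\infty\qquad\text{and}\qquad\liminf_{n\to\infty}F^{\tau_n,y}(K)=0 .
\]
\end{enumerate}
\end{theorem}

The assumption $\cR\ne\emptyset$ in the last sentence of Corollary~\ref{cor:iff} cannot be omitted. If the sensor is equally rough everywhere, the divergent part of the likelihood may cancel on normalising.

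\begin{proposition}\label{prop:lacunary}
Let $d=d_Y=1$, $f=0$ and $\sigma=1$, assume {\rm(A2)}, and let $h(x)=\sum_{k\ge1}4^{-k}\cos(4^kx)$. Then $(H_0)$ fails, but the filter is robust on $\cC_0$.
\end{proposition}

\section{Proof of the robustness criterion}\label{sec:proof}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Reduction to Lipschitz paths}

Since $\cL$ is a null set, we first show that $G_t$ and $\rho_t$ determine each other. Condition $(H_\gamma)$ is not needed for this.

\begin{lemma}\label{lem:link}
Let $\varphi$ be bounded and Borel. Then $G_t^{Y^n}(\varphi)\to\rho_t(\varphi)$ in $L^1(\tilde P)$. Moreover, for every $y\in\cL$,
\begin{equation}\label{eq:tube}
G_t^y(\varphi)=\lim_{r\downarrow0}\frac1{\W(B(y,r))}\int_{B(y,r)}\rho_t(\varphi)\,d\W .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar h^n$ be the projection of $s\mapsto h(X_s)$ onto the dyadic step functions of level $n$ in $L^2[0,t]$. Then $\int h(X_s)\cdot\dot Y^n_s\,ds=\int\bar h^n_s\cdot dY_s$. Conditioning on $X$ shows that $\cZ_t(Y^n)\to Z_t$ in $\tilde P$-probability and that $\tilde\E[\cZ_t(Y^n)]\le1=\tilde\E[Z_t]$. By Scheff\'e's lemma the convergence holds in $L^1(\tilde P)$. The first claim follows, because $G_t^{Y^n}(\varphi)=\tilde\E[\varphi(X_t)\cZ_t(Y^n)\mid\mathcal Y_t]$.

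For the second we use results of Anderson and Borell on Gaussian measures in separable Banach spaces, see~\cite[Theorem~3.1]{lishao}. For every Cameron--Martin path $k$, the ratio $\W(B(k,r))/\W(B(0,r))$ is at most one and tends to $\exp(-\frac12\|\dot k\|_{L^2}^2)$ as $r\downarrow0$. Since $W$ is independent of $X$,
\[
\int_{B(y,r)}\rho_t(\varphi)\,d\W=\E\bigl[\varphi(X_t)\one_{\{Y\in B(y,r)\}}\bigr]
=\E\Bigl[\varphi(X_t)\,\W\Bigl(B\Bigl(y-\int_0^\cdot h(X_s)\,ds,\;r\Bigr)\Bigr)\Bigr].
\]
By dominated convergence the limit in~\eqref{eq:tube} equals
\[
\E\bigl[\varphi(X_t)\exp\bigl(\tfrac12\|\dot y\|_{L^2}^2-\tfrac12\|\dot y-h(X)\|_{L^2}^2\bigr)\bigr]=G_t^y(\varphi).\qedhere
\]
\end{proof}

The log-likelihood is affine in $y$, so boundedness implies Lipschitz continuity.

\begin{lemma}\label{lem:convex}
Let $\Xi(y)$, $y\in\cL$, be real random variables that depend affinely on $y$, and let $\bar y\in\cL$. Suppose that $\E[e^{\Xi(y)}]\le M$ on $\cL\cap B(\bar y,2r)$. Then, for $y_1,y_2\in\cL\cap B(\bar y,r)$,
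\[
\E\bigl|e^{\Xi(y_1)}-e^{\Xi(y_2)}\bigr|\le\frac{4M}r\|y_1-y_2\|_\gamma
\qquad\text{and}\qquad
\E[e^{\Xi(y_1)}]\ge\frac{\E[e^{\Xi(\bar y)}]^2}M .
\]
\end{lemma}

\begin{proof}
For $y_1\neq y_2$ put $\theta=\|y_1-y_2\|_\gamma/r$, $v=(y_1-y_2)/\theta$ and $S=(\Xi(y_1)-\Xi(y_2))/\theta$. Then $\|v\|_\gamma=r$ and $\Xi(y_i\pm v)=\Xi(y_i)\pm S$. As $|S|\le e^S+e^{-S}$,
\[
\bigl|e^{\Xi(y_1)}-e^{\Xi(y_2)}\bigr|\le\theta|S|\bigl(e^{\Xi(y_1)}+e^{\Xi(y_2)}\bigr)\le\theta\sum_{i=1,2}\sum_{\pm}e^{\Xi(y_i\pm v)} .
\]
This gives the first bound. The second follows from $2\,\Xi(\bar y)=\Xi(y_1)+\Xi(2\bar y-y_1)$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Sufficiency of the condition}

The next lemma is needed only for $\gamma>0$. We write $m^{(k)}$ for the Fourier multiplier with symbol $m(2^{-k}\xi)$.

\begin{lemma}\label{lem:LP}
Let $h$ be bounded and satisfy $(H_\gamma)$ with $0<\gamma<1/2$, and put $\beta=1-2\gamma$. For every $m\in C_c^\infty(\R^d\setminus\{0\})$ there is a constant $C$ such that
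\[
\Bigl\|u\sum_{k=1}^nc_k2^{k\beta}m^{(k)}h_i\Bigr\|_{L^2}\le C\|u\|_*
\]
for all $n$ and $i$, all numbers $|c_k|\le1$ and all compactly supported $u\in H^1$.
\end{lemma}

\begin{proof}
Condition $(H_\gamma)$ extends to such $u$ by density. The symbol $\sum_kc_k2^{k\beta}m(2^{-k}\xi)$ is bounded by $C|\xi|^\beta$, so Plancherel's theorem gives
\[
\Bigl\|\sum_kc_k2^{k\beta}m^{(k)}(uh_i)\Bigr\|_{L^2}\le C\|uh_i\|_{H^\beta}\le C\|u\|_* .
\]
If $J_k$ is the convolution kernel of $m^{(k)}$, then
\[
\bigl(u\,m^{(k)}h_i-m^{(k)}(uh_i)\bigr)(x)=\int J_k(v)\,h_i(x-v)\bigl(u(x)-u(x-v)\bigr)dv .
\]
The $L^2$ norm of this function is at most $\|h\|_\infty\|\nabla u\|_{L^2}\int|v||J_k(v)|\,dv\le C2^{-k}\|u\|_*$. These bounds are summable against $2^{k\beta}$, since $\beta<1$.
\end{proof}

We now bound the likelihood. The proof combines Clark's transformation with exponential weights in the manner of Davies~\cite{davies}. For $\gamma>0$ a potential remains, and we control it by writing it as a divergence, as in~\cite{mazya-verb}.

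\begin{lemma}\label{lem:upper}
Let $\gamma$ be admissible and let $(H_\gamma)$ hold. There is $\varepsilon>0$ such that $G_t^y(\one)$ is bounded on $\cL\cap B(\bar y,\varepsilon/4)$ for every $\bar y\in\cL$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} Let $z\in\cL$ and $\ell_s=sz_t/t$, so that $\|\ell\|_\gamma\le\|z\|_\gamma$. Since $h\cdot v-\frac14|h|^2\le|v|^2$,
\[
\cZ_t(\bar y+z)\le\exp\bigl(\|\dot{\bar y}+\dot\ell\|_{L^2}^2\bigr)\,\cZ_t\bigl(2(z-\ell)\bigr)^{1/2}.
\]
It is therefore enough to bound $G_t^z(\one)$ over all $z\in\cL$ with $z_t=0$ and $\|z\|_\gamma\le\varepsilon$.

\emph{Step 2: an energy inequality.} Let $g\colon\R^d\to\R^{d_Y}$ be Borel and locally bounded, and set $q_s=g\cdot\dot z_s-\frac12|h|^2$. Let $D$ be an open ball centred at the origin, with exit time $T_D$. The potential $q$ is bounded on $[0,t]\times D$. By the Feynman--Kac formula, the measure
\[
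\varphi\mapsto\E\Bigl[\varphi(X_s)\exp\Bigl(\int_0^sq_r(X_r)\,dr\Bigr);\ s<T_D\Bigr]
\]
has a density $p_s$. It is the solution in $L^2(0,t;H_0^1(D))\cap H^1(0,t;H^{-1}(D))$ of
\[
\langle\partial_sp_s,v\rangle=\int_D\bigl(-\tfrac12a\nabla p_s\cdot\nabla v+p_s\,b\cdot\nabla v+q_sp_sv\bigr)dx,\qquad v\in H_0^1(D),
\]
with initial value $p_0|_D$.

Let $\Theta_s(x)$ be a finite sum of products of a Lipschitz function of $s$ and a function of $x$ that is bounded on $D$ and is a multiplier of $H^1_0(D)$. Assume that $\Theta_0=0$. For a smooth function $\kappa_s\in(0,1]$ put
\[
\Psi_s=\kappa_s\jx^2-\Theta_s,\qquad w_s=e^{\Psi_s}p_s .
\]
Multiplication by $e^{\Psi_s}$ is a Lipschitz family of bounded operators on $H_0^1(D)$, and by duality on $H^{-1}(D)$. So $w$ lies in the same space as $p$. The choice $v=e^{\Psi_s}w_s$ gives
\begin{multline*}
\frac12\frac d{ds}\|w\|_{L^2}^2=-\frac12\int a\nabla w\cdot\nabla w+\int w\,b\cdot\nabla w\\
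+\int\bigl(\tfrac12a\nabla\Psi\cdot\nabla\Psi+b\cdot\nabla\Psi+q+\partial_s\Psi\bigr)w^2 .
\end{multline*}
We have $\int w\,f\cdot\nabla w=-\frac12\int w^2\dv f$, and both $\dv f$ and $\dv a$ are bounded. Hence the second integral is at most $\frac\alpha4\|\nabla w\|_{L^2}^2+C\|w\|_{L^2}^2$. Further, there is a constant $C_1$, depending only on $f$ and $\sigma$, with
\[
\tfrac12a\nabla\Psi\cdot\nabla\Psi+b\cdot\nabla\Psi\le C_1\kappa_s\jx^2+C_1\kappa_s^{-1}|\nabla\Theta|^2 .
\]
By (A2) we can fix $\kappa_0\in(0,1]$ with $e^{\kappa_0\jx^2}p_0\in L^2$. With $\kappa_s=\kappa_0e^{-(C_1+1)s}$ we obtain
\begin{equation}\label{eq:energy}
\frac12\frac d{ds}\|w\|_{L^2}^2\le-c\|w\|_*^2+C\|w\|_{L^2}^2+C\|w\nabla\Theta\|_{L^2}^2+\int(g\cdot\dot z-\partial_s\Theta)\,w^2 ,
\end{equation}
where $c$ and $C$ do not depend on $D$, $g$, $z$ or $\Theta$.

\emph{Step 3: the case $\gamma=0$.} Take $g=h$ and $\Theta_s=z_s\cdot h$. By density $(H_0)$ holds for $u\in H_0^1(D)$, so each $h_i$ is a multiplier of that space. The last term of~\eqref{eq:energy} vanishes, and $\|w\nabla\Theta\|_{L^2}^2\le A\varepsilon^2\|w\|_*^2$. For small $\varepsilon$, Gronwall's lemma gives $\|w_t\|_{L^2}\le C$. Since $\Theta_t=0$,
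\[
\int p_t=\int e^{-\kappa_t\jx^2}w_t\le C .
\]
Letting $D$ increase to $\R^d$ gives $G_t^z(\one)\le C$.

\emph{Step 4: the case $\gamma>0$.} Fix a radial $\chi\in C_c^\infty(\R^d)$ that equals one near the origin, and let $\varrho(\xi)=\chi(\xi)-\chi(2\xi)$. Put $\Delta_0=\chi^{(0)}$ and $\Delta_k=\varrho^{(k)}$ for $k\ge1$. Extend $z$ by zero to negative times and let $z_s^k=4^k\int_{s-4^{-k}}^sz_r\,dr$. With $\beta=1-2\gamma$,
\begin{equation}\label{eq:zk}
2^k|z_s-z_s^k|\le\varepsilon2^{k\beta},\qquad2^{-k}|\dot z_s^k|\le\varepsilon2^{k\beta}.
\end{equation}
For $n\ge1$ take
\[
g=\sum_{k=0}^n\Delta_kh,\qquad\Theta_s=\sum_{k=0}^n(z_s-z_s^k)\cdot\Delta_kh,\qquad\text{so that}\quad
g\cdot\dot z-\partial_s\Theta=\sum_{k=0}^n\dot z^k\cdot\Delta_kh .
\]
Then $\Theta_0=0$ and $|\Theta|\le C\varepsilon$, uniformly in $n$. The terms with $k=0$ in $\nabla\Theta$ and in the last sum are bounded by $C\varepsilon$. For $k\ge1$ we have
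\[
\partial_j\Delta_k=2^km_j^{(k)},\qquad\Delta_k=2^{-k}\sum_{j=1}^d\partial_j\tilde m_j^{(k)},\qquad
m_j=\mathrm i\xi_j\varrho,\quad\tilde m_j=-\mathrm i\xi_j|\xi|^{-2}\varrho .
\]
In particular $\sum_{k=1}^n\dot z^k\cdot\Delta_kh=\dv\Phi$, where $\Phi_j=\sum_{k=1}^n2^{-k}\dot z^k\cdot\tilde m_j^{(k)}h$. By~\eqref{eq:zk} and Lemma~\ref{lem:LP},
\[
\|w\nabla\Theta\|_{L^2}+\|w\Phi\|_{L^2}\le C\varepsilon\|w\|_* .
\]
Since $\int w^2\dv\Phi=-2\int w\,\Phi\cdot\nabla w$, the last two terms of~\eqref{eq:energy} are at most $C(\varepsilon^2+\varepsilon)\|w\|_*^2$. For small $\varepsilon$ we conclude as in Step~3 that $\int p_t\le C$, uniformly in $D$, $n$ and $z$. Let $D$ increase to $\R^d$ and then let $n\to\infty$. The functions $g$ converge to $h$ boundedly and almost everywhere, and each $X_s$ has a density. Fatou's lemma gives $G_t^z(\one)\le C$.
\end{proof}

\subsection{Necessity of the condition}

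The next lemma recovers $(H_\gamma)$ from a bound on the likelihood. The comparison with a reversible diffusion is the entropy method of Donsker and Varadhan~\cite{dv}. For $\gamma>0$ the perturbations are Schauder series, as in Ciesielski's description of H\"older spaces~\cite{ciesielski}.

\begin{lemma}\label{lem:lower}
Let $\gamma$ be admissible, $0<\delta\le t$, $\varepsilon>0$ and $M\ge1$. Suppose that
\begin{equation}\label{eq:hyp}
\E\Bigl[\exp\Bigl(\int_0^th(X_s)\cdot\dot z_s\,ds-\int_0^t|h(X_s)|^2ds\Bigr)\Bigr]\le M
\end{equation}
for all $z\in\cL$ that vanish on $[0,t-\delta]$ and satisfy $\|z\|_\gamma\le\varepsilon$. Then $(H_\gamma)$ holds.
\end{lemma}

\begin{proof}
\emph{Step 1: a reversible diffusion.} Let $\psi$ be smooth and strictly positive, with $\|\psi\|_{L^2}=1$ and $\|\psi\|_*<\infty$. Such functions exist by (A3): take a locally finite sum of bump functions with rapidly decreasing weights. Note that $\|\psi\|_*\ge1$. Let $\nu=\psi^2dx$, and let $\mathcal E$ be the closure in $L^2(\nu)$ of
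\[
\mathcal E(g)=\frac12\int a\nabla g\cdot\nabla g\,d\nu,\qquad g\in C_c^\infty .
\]
This is a regular, strongly local Dirichlet form, see~\cite{fot}. Its domain lies in $H^1_{\rm loc}$, and the same formula holds there. Cut-off functions show that $\one$ lies in the domain and has zero energy, so the form is conservative.

Let $(T_s)$ be its semigroup, and let $Q$ be the law on $C([0,t];\R^d)$ of its diffusion started from $\nu$. We write $X$ for the coordinate process. Each $g\in L^2(\nu)$ has a spectral measure $\mu_g$ on $[0,\infty)$ such that
\begin{equation}\label{eq:spectral}
\E_Q[g(X_s)g(X_r)]=\int e^{-\lambda|s-r|}\mu_g(d\lambda),\qquad\mathcal E(g)=\int\lambda\,\mu_g(d\lambda).
\end{equation}
The last integral is finite exactly when $g$ lies in the domain of $\mathcal E$.

On $C_c^\infty$ the generator is $L+(\sigma\vartheta)\cdot\nabla$, where $\vartheta=\sigma^\top a^{-1}(a\nabla\log\psi-b)$. Thus $Q$ is a weak solution of the signal equation with the additional drift $\sigma\vartheta$, and $|\vartheta|^2\le C(|\nabla\log\psi|^2+\jx^2)$. By Girsanov's theorem, localisation and uniqueness in law for the signal, the entropy of $Q$ relative to the law $P_X$ of the signal satisfies
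\begin{equation}\label{eq:entropy}
\mathrm{Ent}(Q\mid P_X)\le\int\psi^2\log\frac{\psi^2}{p_0}\,dx+\frac t2\int|\vartheta|^2d\nu\le C\|\psi\|_*^2 .
\end{equation}
In the last step we used the lower bound in (A2) and the logarithmic Sobolev inequality $\int\psi^2\log\psi^2\le C\int|\nabla\psi|^2$, see~\cite{gross}.

\emph{Step 2: random signs.} Fix a component $h_i$. Let $\zeta_1,\dots,\zeta_N$ be real Lipschitz functions that vanish on $[0,t-\delta]$ and satisfy $\|\sum_j\pm\zeta_j\|_\gamma\le\varepsilon$ for all choices of signs. Averaging~\eqref{eq:hyp} over the $2^N$ paths $z=\sum_j\pm\zeta_je_i$ gives $\E[e^\Gamma]\le M$, where
\[
\Gamma=\sum_j\log\cosh\Bigl(\int_0^th_i(X_s)\dot\zeta_j(s)\,ds\Bigr)-\int_0^t|h(X_s)|^2ds .
\]
Jensen's inequality gives $\E_Q[\Gamma]\le\log\E[e^\Gamma]+\mathrm{Ent}(Q\mid P_X)$. Also $\E_Q\int_0^t|h(X_s)|^2ds\le t\|\psi\|_*^2$. Together with~\eqref{eq:entropy} this yields
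\begin{equation}\label{eq:key}
\sum_j\E_Q\log\cosh\Bigl(\int_0^th_i(X_s)\dot\zeta_j(s)\,ds\Bigr)\le\log M+C\|\psi\|_*^2 ,
\end{equation}
where $C$ depends only on $f$, $\sigma$, $c_0$ and $t$.

\emph{Step 3: the case $\gamma=0$.} Divide $[t-\delta,t]$ into $N$ equal intervals. Let $\zeta_j$ be the trapezoid of height $\varepsilon/2$ on the $j$-th interval, with ramps of length $\eta$. By~\eqref{eq:spectral}, $s\mapsto h_i(X_s)$ is continuous in $L^2(Q)$. Since $\log\cosh$ is Lipschitz, we may let $\eta\downarrow0$ in~\eqref{eq:key}. By stationarity,
\[
N\,\E_Q\log\cosh\Bigl(\frac\varepsilon2\bigl(h_i(X_{\delta/N})-h_i(X_0)\bigr)\Bigr)\le\log M+C\|\psi\|_*^2 .
\]
Let $\theta\colon\R\to\R$ be bounded and $1$-Lipschitz, and put $g=\theta(\varepsilon h_i/2)$. The function $\log\cosh r$ increases with $|r|$, and on bounded sets it is at least a constant times $r^2$. So the left-hand side is at least
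\[
c_\theta N\,\E_Q\bigl(g(X_{\delta/N})-g(X_0)\bigr)^2=2c_\theta\int N\bigl(1-e^{-\lambda\delta/N}\bigr)\mu_g(d\lambda).
\]
Letting $N\to\infty$, we find that $g$ lies in the domain of $\mathcal E$, with $2c_\theta\delta\,\mathcal E(g)\le\log M+C\|\psi\|_*^2$. Taking for $\theta$ the truncations at increasing levels shows that $h_i\in H^1_{\rm loc}$. Taking $\theta=\sin$ and $\theta=\cos$ and adding the results gives
\begin{equation}\label{eq:hardy}
c\,\delta\varepsilon^2\int|\nabla h_i|^2\psi^2dx\le\log M+C\|\psi\|_*^2 ,
\end{equation}
with $c$ and $C$ independent of $\psi$, $\delta$, $\varepsilon$ and $M$.

\emph{Step 4: the case $\gamma>0$.} In this step constants may depend on $\delta$, $\varepsilon$, $M$ and $\|h\|_\infty$, but not on $\psi$. For an interval $I$ let $\Lambda_I$ be the symmetric tent function of height one on $I$. We use the functions $\zeta_I=\varepsilon'|I|^\gamma\Lambda_I$, where $I$ runs over the dyadic subintervals of $[t-\delta,t]$ of lengths $l_k=2^{-k}\delta$, $0\le k\le n$. Over a time $r$, any signed sum of them changes by at most
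\[
2\varepsilon'\sum_k\min(l_k^\gamma,\;rl_k^{\gamma-1})\le C_\gamma\varepsilon'r^\gamma .
\]
So~\eqref{eq:key} applies with $\varepsilon'=\varepsilon/C_\gamma$, for every $n$.

Write $\mu=\mu_{h_i}$ and $\Lambda=\Lambda_{[0,1]}$. By~\eqref{eq:spectral}, $\E_Q(\int h_i(X_s)\dot\Lambda_I(s)\,ds)^2=\int\omega(|I|\lambda)\,\mu(d\lambda)$, where for $r>0$
\[
\omega(r)=\iint\dot\Lambda(s)\dot\Lambda(s')e^{-r|s-s'|}ds\,ds'
=\frac r\pi\int_\R\Bigl|\int e^{\mathrm i\xi s}\dot\Lambda(s)\,ds\Bigr|^2\frac{d\xi}{r^2+\xi^2}.
\]
Thus $\omega\ge0$, and $\omega\ge c$ on $[1/2,1]$. The arguments of $\log\cosh$ in~\eqref{eq:key} are now uniformly bounded, so letting $n\to\infty$ gives
\[
\int\sum_{k\ge0}2^kl_k^{2\gamma}\,\omega(l_k\lambda)\,\mu(d\lambda)\le C\|\psi\|_*^2 .
\]
If $\lambda\ge1/\delta$, there is a $k$ with $l_k\lambda\in[1/2,1]$. The corresponding term is at least $c\lambda^\beta$, where $\beta=1-2\gamma$. The total mass of $\mu$ is at most $\|h\|_\infty^2$. Therefore
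\begin{equation}\label{eq:fractional}
\int\lambda^\beta\mu(d\lambda)\le C\|\psi\|_*^2 .
\end{equation}

For $|v|=r\le1$ let $g=T_{r^2}h_i$. Then $|g|\le\|h\|_\infty$, and the spectral theorem gives
\[
\|(h_i-g)\psi\|_{L^2}^2+r^2\|\psi\nabla g\|_{L^2}^2\le C\int\min(1,r^2\lambda)\,\mu(d\lambda).
\]
Splitting $h_i\psi=(h_i-g)\psi+g\psi$, we obtain
\begin{align*}
\|(h_i\psi)(\cdot+v)-h_i\psi\|_{L^2}^2&\le8\|(h_i-g)\psi\|_{L^2}^2+2r^2\|\nabla(g\psi)\|_{L^2}^2\\
&\le C\int\min(1,r^2\lambda)\,\mu(d\lambda)+Cr^2\|\nabla\psi\|_{L^2}^2 .
\end{align*}
Since $0<\beta<1$, we have $\int_0^\infty\min(1,r^2\lambda)r^{-1-2\beta}dr=C\lambda^\beta$. Hence~\eqref{eq:sobolev} and~\eqref{eq:fractional} give $\|h_i\psi\|_{H^\beta}^2\le C\|\psi\|_*^2$.

\emph{Step 5: general test functions.} In both cases, by homogeneity, the inequality in $(H_\gamma)$ holds with one constant for all smooth positive $\psi$ of finite energy norm. Fix such a function $\psi_0$. Given $u\in C_c^\infty$ and $\eta>0$, put
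\[
\psi_1=(u^2+\eta^2\psi_0^2)^{1/2},\qquad\psi_2=\psi_1-u .
\]
Both are smooth and positive, and $\|\psi_1\|_*^2\le\|u\|_*^2+\eta^2\|\psi_0\|_*^2$. Apply the inequality to $\psi_1$ and $\psi_2$, use $u=\psi_1-\psi_2$, and let $\eta\downarrow0$.
\end{proof}

To pass to the normalised filter, we show that a late perturbation of the data can place only a small share of the new mass in the regular set.

\begin{lemma}\label{lem:regular}
Let $K\subset\cR$ be compact and let $R>0$. There is a constant $C$ such that, for all $y\in\cL$ with $\sup_s|y_s|\le R$ and all $\delta\in(0,t]$,
\[
G_t^y(K)\le C\,G_{t-\delta}^y(\one)+C\delta\,G_t^y(\one).
\]
\end{lemma}

\begin{proof}
By a covering argument we may assume that $K=\{|x-x_0|\le r/2\}$ and that $\{|x-x_0|\le2r\}\subset\cR$. For $j=1,2$ put
\[
\phi_j=(j^2r^2-|x-x_0|^2)_+,\qquad U_j(s)=G_s^y\bigl(\phi_j^3e^{-y_s\cdot h}\bigr).
\]
The test function is $C^2$ in $x$ and has compact support. In It\^o's formula the terms containing $\dot y$ cancel, and we get
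\[
U_j'(s)=G_s^y\bigl(e^{-y_s\cdot h}L_s\phi_j^3\bigr),\qquad L_s=e^{y_s\cdot h}\bigl(L-\tfrac12|h|^2\bigr)e^{-y_s\cdot h}.
\]
The operator $L_s$ has the same second order part as $L$. On $\{|x-x_0|\le2r\}$ its other coefficients are bounded in terms of $R$. Hence
\[
L_s\phi_j^3=3\phi_j\,a\nabla\phi_j\cdot\nabla\phi_j+O(\phi_j^2),\qquad|\nabla\phi_j|^2=4(j^2r^2-\phi_j)\ \text{ on }\{\phi_j>0\}.
\]
It follows that $L_s\phi_2^3\ge c\phi_2-C\phi_2^2\ge-C'\phi_2^3$ and $L_s\phi_1^3\le C\phi_1\le C'\phi_2^3$. The first bound gives $U_2'\ge-C'U_2$, so $U_2(s)\le CU_2(t)\le CG_t^y(\one)$ for all $s\le t$. The second then gives $U_1'\le C'U_2\le CG_t^y(\one)$. Integrating over $[t-\delta,t]$ proves the lemma, because $G_t^y(K)\le CU_1(t)$.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
i) Take $\varepsilon$ from Lemma~\ref{lem:upper}. By Lemma~\ref{lem:convex}, on each set $\cL\cap B(\bar y,\varepsilon/8)$ with $\bar y\in\cL$ the map $G_t^y$ is Lipschitz in total variation and $G_t^y(\one)$ is bounded away from zero. These balls cover $\cC_\gamma$, so $G_t$ and $F$ have locally Lipschitz extensions. Since $Y^n\to Y$ in $\cC_\gamma$ almost surely, Lemma~\ref{lem:link} shows that the extensions are versions of $\rho_t$ and $\pi_t$.

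ii) We first show that for every $\eta>0$,
\begin{equation}\label{eq:bad}
\text{there is }y\in O\cap\cL\text{ with }\quad G_t^y(\one)>1/\eta\quad\text{and}\quad F^y(K)<\eta .
\end{equation}
Choose $\bar y\in\cL$ and $\varepsilon>0$ with $B(\bar y,2\varepsilon)\subset O$. Take the constant $C$ of Lemma~\ref{lem:regular} for the paths in this ball, and choose $\delta\in(0,t]$ with $C\delta<\eta/2$. We have
\[
\cZ_t(\bar y+z)\ge\exp\Bigl(-\frac12\|\dot{\bar y}\|_{L^2}^2+\int_0^th(X_s)\cdot\dot z_s\,ds-\int_0^t|h(X_s)|^2ds\Bigr).
\]
As $(H_\gamma)$ fails, Lemma~\ref{lem:lower} provides paths $y^n\in\cL\cap B(\bar y,2\varepsilon)$ that agree with $\bar y$ on $[0,t-\delta]$ and satisfy $G_t^{y^n}(\one)\to\infty$. By Lemma~\ref{lem:regular},
\[
F^{y^n}(K)\le C\,\frac{G_{t-\delta}^{\bar y}(\one)}{G_t^{y^n}(\one)}+\frac\eta2 ,
\]
and~\eqref{eq:bad} follows.

Apply~\eqref{eq:tube} at the path in~\eqref{eq:bad}, with $\varphi=\one$ and with $\varphi=\one_K-\eta$. It shows that each of the inequalities $\rho_t(\one)>1/\eta$ and $\pi_t(K)<\eta$ holds on a subset of $O$ of positive measure. This proves the two identities.

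Finally, let $\varphi$ be as in the statement and take $K$ to be its support. By the second identity, any version of $\pi_t(\varphi)$ vanishes at each of its points of continuity. On the other hand, $\E[\varphi(X_t)]>0$ by ellipticity. Since $Z_t>0$ and $X$ is independent of $Y$ under $\tilde P$, we have $\pi_t(\varphi)>0$ almost surely. So the points of continuity form a null set.
\end{proof}

\begin{remark}\label{rem:bounded}
The Lipschitz estimates in~\cite{clark-crisan,clo} hold on all bounded sets of paths. For $G_t$ on $\cC_0$ this stronger property holds if and only if $h\in H^1_{\rm loc}$ and, for every $\eta>0$, there is $C_\eta$ with
\[
\int|\nabla h|^2u^2dx\le\eta\|u\|_*^2+C_\eta\|u\|_{L^2}^2,\qquad u\in C_c^\infty .
\]
Indeed, under this condition Step~3 of Lemma~\ref{lem:upper} works for every $\varepsilon$. For the converse, apply~\eqref{eq:hardy} to $\psi_1/\|\psi_1\|_{L^2}$ with $\delta=t$ and $\varepsilon$ large.
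\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In each case $\cR\ne\emptyset$, so we only have to test $(H_\gamma)$. Let $h$ be bounded, $\gamma>0$ and $\beta=1-2\gamma$. Expanding the difference of a product in~\eqref{eq:sobolev} shows that $(H_\gamma)$ is equivalent to
\[
\int S_\beta\,u^2dx\le C\|u\|_*^2,\qquad\text{where}\quad S_\beta(x)=\int_{|v|\le1}\frac{|h(x+v)-h(x)|^2}{|v|^{d+2\beta}}\,dv .
\]

i) The pointwise bound clearly implies $(H_0)$. Conversely, test $(H_0)$ with a fixed bump function rescaled to the ball of radius $r\le1$ about $x$. Let $N$ be the supremum of $|\nabla h|$ on that ball. All norms on polynomials of bounded degree are equivalent, so
\[
N^2\le C\bigl(r^{-2}+|x|^2+|h(x)|^2+r^2N^2\bigr),
\]
with $C$ independent of $x$ and $r$. Choosing $r$ with $Cr^2\le1/2$ gives the pointwise bound. For $x_1x_2^2$ the bound fails along the $x_2$-axis.

ii) Here $|\nabla h|^2=(d-1)|x|^{-2}$. For $d\ge3$, condition $(H_0)$ follows from Hardy's inequality. For $d=2$ we have $h\notin H^1_{\rm loc}$. Since $|h(x+v)-h(x)|\le2\min(1,|v|/|x|)$, we have $S_\beta\le C|x|^{-2\beta}$. For $\gamma>0$ this gives $(H_\gamma)$, by Hardy's inequality if $d\ge3$ and by the H\"older and Sobolev inequalities if $d=2$.

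iii) Clearly $h\notin H^1_{\rm loc}$. We have $S_\beta\le C|x_1|^{-2\beta}$ everywhere and $S_\beta\ge c|x_1|^{-2\beta}$ for $|x_1|\le1/4$. Thus $S_\beta$ is locally integrable exactly when $\beta<1/2$. In that case the embedding $H^1(\R)\subset L^\infty(\R)$ in the variable $x_1$ gives $(H_\gamma)$.

iv) Let $u$ be a fixed bump function translated to $Re_1$, so that $\|u\|_*^2\le CR^2$ for large $R$. The set where $|\cos(e^{x_1})|\ge1/2$ carries at least a fixed share of $\int u^2$. On its intersection with the support of $u$ we have $|\nabla h|\ge ce^R$, and $|h(x+v)-h(x)|\ge ce^R|v_1|$ for $|v|\le ce^{-R}$. Hence $S_\beta\ge ce^{2\beta R}$ there, and every $(H_\gamma)$ fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Apply~\eqref{eq:energy} with $g$, $h$ and $\Theta$ replaced by zero. It shows that the densities of $X_s$, $s\le t$, are bounded in $L^2(e^{2\kappa_t\jx^2}dx)$. Approximating $h$ boundedly and almost everywhere by continuous functions, we deduce that
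\begin{equation}\label{eq:modulus}
\sup_{|s-r|\le\eta}\E|h(X_s)-h(X_r)|\to0\qquad\text{as }\eta\downarrow0 .
\end{equation}
For $y\in\cL$ the variables $\Xi^\tau(y)$ are bounded uniformly in $\tau$. By~\eqref{eq:modulus}, $e^{\Xi^{\tau_n}(y)}\to\cZ_t(y)$ in $L^1$. Hence $G^{\tau_n,y}\to G_t^y$ and $F^{\tau_n,y}\to F^y$ in total variation for every $y\in\cL$, whether or not $(H_0)$ holds.

i) Take $\varepsilon$ from Lemma~\ref{lem:upper} and $z\in\cL$ with $\|z\|_0<\varepsilon/4$. Let $z^\eta$ move linearly from $z_{t_j}$ to $z_{t_{j+1}}$ on $[t_j,t_j+\eta]$ and then stay constant until $t_{j+1}$. Then $\|z^\eta\|_0\le\|z\|_0$. By~\eqref{eq:modulus} and Fatou's lemma,
\[
\E\Bigl[\exp\Bigl(\sum_jh(X_{t_j})\cdot(z_{t_{j+1}}-z_{t_j})\Bigr)\Bigr]\le e^{t\|h\|_\infty^2/2}\liminf_{\eta\downarrow0}G_t^{z^\eta}(\one)\le C .
\]
So for each $\bar y\in\cL$, the mass $G^{\tau,y}(\one)$ is bounded on $\cL\cap B(\bar y,\varepsilon/4)$, uniformly in $\tau$. Also $G^{\tau,\bar y}(\one)$ is bounded away from zero, uniformly in $\tau$. Lemma~\ref{lem:convex} gives the uniform Lipschitz bounds on $\cL\cap B(\bar y,\varepsilon/8)$, and they extend to the whole ball by continuity. Together with convergence on the dense set $\cL$, they imply uniform convergence on compact sets.

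ii) Choose increasing compact sets $K_N\subset\cR$ such that every compact subset of $\cR$ lies in one of them. The sets
\[
O_N=\bigcup_{n\ge N}\bigl\{y\in\cC_0:\ G^{\tau_n,y}(\one)>N,\ F^{\tau_n,y}(K_N)<1/N\bigr\}
\]
are open. They are dense, by~\eqref{eq:bad} and the convergence on $\cL$. By Baire's theorem their intersection is the required set.
\end{proof}

The last proof uses an exponential transformation together with the subtraction of a divergent constant. This device is taken from Hairer and Labb\'e~\cite{hairer}.

\begin{proof}[Proof of Proposition~\ref{prop:lacunary}]
By Parseval's identity $h\notin H^1_{\rm loc}$, so $(H_0)$ fails. Let $n_k=4^k$. For $y\in\cL$ put
\[
\theta_k(s)=\int_s^te^{-n_k^2(r-s)/2}\,\dot y_r\,dr,\qquad
\Theta_s(x)=\sum_k\frac{\theta_k(s)}{n_k}\cos(n_kx),\qquad c_s=\frac14\sum_k\theta_k(s)^2 .
\]
Integration by parts gives $|\theta_k|\le\|y\|_0$. We also have $|\theta_k|\le2n_k^{-2}\|\dot y\|_\infty$, so $\Theta$ is $C^2$ in $x$. It solves $\partial_s\Theta+\frac12\Theta''=-h\dot y$ with $\Theta_t=0$. Let $U=\frac12(\Theta')^2-c_s-\frac12h^2$. For $\varphi\in C_b^\infty$ let $w^\varphi$ be the bounded solution of
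\[
\partial_sw+\tfrac12w''+\Theta'w'+Uw=0,\qquad w_t=\varphi .
\]
Then $v_s=\exp(\Theta_s+\int_s^tc_r\,dr)\,w^\varphi_s$ solves $\partial_sv+\frac12v''+(h\dot y-\frac12h^2)v=0$. By the Feynman--Kac formula $G_t^y(\varphi)=\pi_0(v_0)$, and so
\begin{equation}\label{eq:ratio}
F^y(\varphi)=\frac{\pi_0(e^{\Theta_0}w_0^\varphi)}{\pi_0(e^{\Theta_0}w_0^{\one})}.
\end{equation}

Write $B^r$ for the Besov space $B^r_{\infty,\infty}(\R)$. The function $\frac12(\Theta')^2-c_s$ has no constant term. It is a sum of cosines with frequencies $2n_k$ and $n_k\pm n_j$, $j<k$, whose coefficients are bounded multiples of products of two of the $\theta_k$. A sine or cosine of frequency $n\ge1$ has norm at most $Cn^{-1/4}$ in $B^{-1/4}$, and $\sum_kk\,n_k^{-1/4}<\infty$. Hence $\Theta'$ and $U$, as elements of $L^\infty(0,t;B^{-1/4})$, are bounded Lipschitz functions of $y$ on every $\|\cdot\|_0$-bounded subset of $\cL$. The same holds for $\Theta_0$ in $L^\infty(\R)$.

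We use two standard estimates, see~\cite[Chapter~2]{bcd}. Multiplication is bounded from $B^{-1/4}\times B^{1/2}$ to $B^{-1/4}$. The heat semigroup $P_r$ maps $B^{-1/4}$ to $B^{3/2}$ with norm at most $Cr^{-7/8}$ for $r\le t$. Apply them to
\[
w_s=P_{t-s}\varphi+\int_s^tP_{r-s}(\Theta_r'w_r'+U_rw_r)\,dr .
\]
The singular Gronwall lemma shows that $y\mapsto w_0^\varphi\in B^{3/2}$ is bounded and Lipschitz on bounded subsets of $\cL$. By the same estimates, the solution with terminal value $\one$ at any time stays above $1/2$ for a duration $T>0$ that depends only on a bound for $\|y\|_0$. The comparison principle then gives $w_0^{\one}\ge2^{-\lceil t/T\rceil}$.

Thus~\eqref{eq:ratio} is Lipschitz on bounded subsets of $\cL$ and extends continuously to $\cC_0$. By Lemma~\ref{lem:link}, $F^{Y^n}(\varphi)\to\pi_t(\varphi)$ in probability, so the extension is a version of $\pi_t(\varphi)$.
\end{proof}

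\begin{thebibliography}{99}

\bibitem{allan} Allan, A.L., Pieper, J., Teichmann, J.: Rough SDEs and robust filtering for jump-diffusions. arXiv:2507.05930 (2025)

\bibitem{bcd} Bahouri, H., Chemin, J.-Y., Danchin, R.: Fourier analysis and nonlinear partial differential equations. Springer (2011)

\bibitem{bain} Bain, A., Crisan, D.: Fundamentals of stochastic filtering. Springer (2009)

\bibitem{baras} Baras, J.S., Blankenship, G.L., Hopkins, W.E.: Existence, uniqueness, and asymptotic behavior of solutions to a class of Zakai equations with unbounded coefficients. IEEE Trans. Automat. Control 28, 203--214 (1983)

\bibitem{bugini} Bugini, F., Friz, P.K., L\^e, K., Zhang, H.: Rough stochastic filtering. arXiv:2509.11825 (2025)

\bibitem{cass} Cass, T., Crisan, D., Iannucci, A.: Nonlinear stochastic filtering with Volterra Gaussian noises. arXiv:2506.09637 (2025)

\bibitem{ciesielski} Ciesielski, Z.: On the isomorphisms of the spaces $H_\alpha$ and $m$. Bull. Acad. Polon. Sci. 8, 217--222 (1960)

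\bibitem{clark} Clark, J.M.C.: The design of robust approximations to the stochastic differential equations of nonlinear filtering. In: Communication systems and random process theory, 721--734. Sijthoff \& Noordhoff (1978)

\bibitem{clark-crisan} Clark, J.M.C., Crisan, D.: On a robust version of the integral representation formula of nonlinear filtering. Probab. Theory Relat. Fields 133, 43--56 (2005)

\bibitem{cdfo} Crisan, D., Diehl, J., Friz, P.K., Oberhauser, H.: Robust filtering: correlated noise and multidimensional observation. Ann. Appl. Probab. 23, 2139--2160 (2013)

\bibitem{clo} Crisan, D., Lobbe, A., Ortiz-Latorre, S.: Pathwise approximations for the solution of the non-linear filtering problem. arXiv:2101.03957 (2021)

\bibitem{co} Crisan, D., Ortiz-Latorre, S.: A high order time discretization of the solution of the non-linear filtering problem. Stoch. PDE: Anal. Comp. (2019), arXiv:1711.08012

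\bibitem{davies} Davies, E.B.: Heat kernels and spectral theory. Cambridge University Press (1989)

\bibitem{davis} Davis, M.H.A.: A pathwise solution of the equations of nonlinear filtering. Theory Probab. Appl. 27, 167--175 (1982)

\bibitem{davis-spath} Davis, M.H.A., Spathopoulos, M.P.: Pathwise nonlinear filtering for nondegenerate diffusions with noise correlation. SIAM J. Control Optim. 25, 260--278 (1987)

\bibitem{dv} Donsker, M.D., Varadhan, S.R.S.: Asymptotic evaluation of certain Markov process expectations for large time, I. Comm. Pure Appl. Math. 28, 1--47 (1975)

\bibitem{fleming} Fleming, W.H., Mitter, S.K.: Optimal control and nonlinear filtering for nondegenerate diffusion processes. Stochastics 8, 63--77 (1982)

\bibitem{fot} Fukushima, M., Oshima, Y., Takeda, M.: Dirichlet forms and symmetric Markov processes, 2nd edn. De Gruyter (2011)

\bibitem{gross} Gross, L.: Logarithmic Sobolev inequalities. Amer. J. Math. 97, 1061--1083 (1975)

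\bibitem{hairer} Hairer, M., Labb\'e, C.: A simple construction of the continuum parabolic Anderson model on $\R^2$. Electron. Commun. Probab. 20, no.~43 (2015)

\bibitem{hms} Hazewinkel, M., Marcus, S.I., Sussmann, H.J.: Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. Systems Control Lett. 3, 331--340 (1983)

\bibitem{lishao} Li, W.V., Shao, Q.-M.: Gaussian processes: inequalities, small ball probabilities and applications. In: Handbook of Statistics 19, 533--597. North-Holland (2001)

\bibitem{mazya} Maz'ya, V.G., Shaposhnikova, T.O.: Theory of Sobolev multipliers. Springer (2009)

\bibitem{mazya-verb} Maz'ya, V.G., Verbitsky, I.E.: The Schr\"odinger operator on the energy space: boundedness and compactness criteria. Acta Math. 188, 263--302 (2002)

\bibitem{picard} Picard, J.: Approximation of nonlinear filtering problems and order of convergence. In: Filtering and control of random processes, Lecture Notes in Control and Information Sciences 61, 219--236. Springer (1984)

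\end{thebibliography}
\end{document}
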